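# A Parallel Algorithm for Removing Outliers in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Outlier Removal Lemma of Blum, Frieze, Kannan and Vempala says that from any set of $b$-bit points in $\mathbf R^n$ one can delete a small fraction so that, in every direction, the largest squared projection of the remaining points is at most $poly(n,b)$ times the average. The known algorithms delete the current outliers, look for those that this has exposed, and repeat. We ask whether the repetition is necessary.

We show that the set these algorithms return is P-hard to compute, and that it is P-hard to estimate, even roughly, the best ratio achievable for a given input. Nevertheless, a set with the properties promised by the lemma can be found in randomized *polylogarithmic* time with polynomially many processors. As a consequence, linear threshold functions can be weakly learned in polylogarithmic parallel time under random classification noise, with no margin assumption.

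Our main tool applies to every monotone submodular function. The usual way to make all marginal values at most $\lambda$ is to delete offending elements one at a time. We obtain the same guarantee, with $(1+\delta)\lambda$ in place of $\lambda$, in polylogarithmically many rounds of queries.

## 1 Introduction

Call a finite collection $T$ of points in $\mathbf R^n$ *$\beta$-outlier-free* if, for every vector $v$,
$$\max_{x\in T}(v\cdot x)^2\le\beta\,\mathbf E_{x\in T}[(v\cdot x)^2].$$
Blum, Frieze, Kannan and Vempala [BFKV98] proved that any set of points with $b$-bit rational coordinates can be made $\beta$-outlier-free, with $\beta=O(n^7b/\varepsilon)$, by deleting about an $\varepsilon$ fraction of it. This is the step that frees their algorithm for learning noisy threshold functions from any dependence on a margin. For integer points, Dunagan and Vempala [DV04] improved the bound to $O(\frac n\varepsilon(b+\log\frac n\varepsilon))$ and showed that this is nearly optimal.

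Both papers use the same loop: put the points in isotropic position, delete the long ones, and start again. The loop is there because one outlier can hide another. On the line, among the points $2,4,\ldots,2^b$ and a suitable number of zeros, only the last few points look like outliers, and deleting them exposes the next few. In higher dimensions a deletion can expose outliers in a different direction, and such cascades can carry out an arbitrary computation.

It is therefore natural to ask whether outlier removal is inherently sequential. Our main result is that it is not.

**Theorem 1** *Let $S$ consist of $m$ points in $\mathbf R^n$ with $b$-bit rational coordinates, let $0<\varepsilon<1$, and let $1\le k\le n$. A Las Vegas algorithm with polynomially many processors finds, in expected time $(n/k)\,polylog(mnb)$, a $\beta$-outlier-free $T\subseteq S$ with $|T|\ge(1-\varepsilon)m$. Here*
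$$\beta=O\big(kn(nb+\log m)/\varepsilon\big)\ \text{ in general,}\qquad \beta=O\big(kn(b+\log mn)/\varepsilon\big)\ \text{ for integer points.}$$

Taking $k=n$ puts the Outlier Removal Lemma in RNC. For distinct points $\log m=O(nb)$, so the ratio is $O(n^3b/\varepsilon)$, which is better than that of [BFKV98]. Taking $k=1$ gives the ratio of [DV04] whenever $m$ is polynomial in $n/\varepsilon$, in time nearly linear in $n$ and polylogarithmic in $b$. We do not know whether that ratio can be reached in polylogarithmic time.

Unless P $\subseteq$ RNC, Theorem 1 cannot be proved by simulating the loop or by approximating the best solution.

**Theorem 2** *Computing the set returned by the algorithm of [BFKV98] or [DV04] is P-hard. Moreover, for $b$-bit integer points with $66\le b\le poly(n)$, it is P-hard to distinguish between the following cases:*

*(a) some subset containing 99% of the points is $3n$-outlier-free;*

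*(b) no subset containing at least half of the points is $(nb/22)$-outlier-free.*

We know of no earlier parallel algorithm for outlier removal. Several related methods *rescale* points instead of deleting them, among them the reweighting of [CLM+15] and the Forster transform [DTK23, JLT25]. Rescaling is a convex problem, and solving it does not solve ours: a shrunken outlier still contributes to the average, and deleting it can start a cascade. Cores of graphs are a closer analogue. They are P-complete to compute but can be approximated in NC [AM84], using the fact that an edge has only two ends. A point, in contrast, can hide any number of others.

The idea of our algorithm is as follows. We insert the points in a random order and charge each for the increase it causes in the log-volume of the inertial ellipsoid. A point's expected charge is its *load*. Small loads certify that there are no outliers. Deleting the heavily loaded points at once would pass their load on to others and start a cascade. Instead we move them gradually toward the end of the order, so that their load is handed over before they leave. We then cut the order at a place where few points are still in transit. Only those few can disturb the rest, and their number halves each time we repeat.

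### 1.1 The structure of this paper

Section 2 states the general lemma behind the algorithm and postpones its proof. Section 3 proves Theorem 2 and then derives Theorem 1 from the lemma. Section 4 gives the application to learning, and Section 5 proves the lemma.

### 1.2 Notation, definitions, and preliminaries

Collections of points may contain repetitions. A $b$-bit integer has absolute value less than $2^b$, and a $b$-bit rational is a quotient of two such integers.

Let $M_T=\sum_{x\in T}xx^T$, with pseudoinverse $M_T^+$. The *leverage* of $x\in T$ is $\tau_T(x)=x^TM_T^+x$. Equivalently, it is the least $\tau$ such that
$$(v\cdot x)^2\le\tau\sum_{z\in T}(v\cdot z)^2\quad\text{for all }v.$$
Leverage is thus invariant under a linear change of coordinates, and it does not increase when $T$ grows. The set $T$ is $\beta$-outlier-free exactly when $|T|\,\tau_T(x)\le\beta$ for all $x\in T$.

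For a set function $f$ and $x\notin U$, write $f(x\mid U)=f(U+x)-f(U)$. The function is *monotone submodular* if $f(x\mid U)$ is nonnegative and does not increase as $U$ grows. We always assume $f(\emptyset)=0$.

We use the standard fact that determinants, ranks and (pseudo)inverses of rational matrices are computable in NC [BGH82, Coo85].

## 2 The Parallel Peeling Lemma

Let $f$ be monotone submodular on $S$. Suppose we start with $T=S$ and repeatedly delete an element with $f(x\mid T-x)>\lambda$. Each deletion lowers $f(T)$ by more than $\lambda$. So we end with all marginals at most $\lambda$, after at most $(f(S)-f(T))/\lambda$ deletions. Our main lemma achieves almost exactly this in parallel.

**Lemma 1 (Parallel Peeling Lemma)** *Let $f$ be monotone submodular on a set $S$ of size $m\ge2$, let $\lambda>0$, and let $0<\delta\le1$ and $0<p\le1/2$. A randomized algorithm makes $O(\delta^{-2}\log^6(m/\delta))$ rounds of $poly(m,1/\delta,\log(1/p))$ queries to $f$ and, with probability at least $1-p$, returns $T\subseteq S$ such that*

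*(i) $\lambda\,|S\setminus T|\le f(S)-f(T)$, and*

*(ii) $f(x\mid T-x)\le(1+\delta)\lambda$ for every $x\in T$.*

*The queries need only be answered to within $c\delta\lambda/\log m$, for an absolute constant $c>0$. The remaining work in each round takes polylogarithmic parallel time.*

An exact minimizer of $f(T)-\lambda|T|$ satisfies (i) and (ii). However, exact submodular minimization with polynomially many queries needs polynomially many rounds [CCK21]; see [CGJS23] for upper bounds. Minimizing to within a small fraction of $f(S)$ is not enough either, because (ii) must hold for every element.

The proof is in Section 5.

## 3 Removing Outliers

### 3.1 The standard algorithm

The standard algorithm has two thresholds, $\beta'\le\beta$. It begins with $T=S$ and does the following:

> While $T$ is not $\beta$-outlier-free, delete every $x$ with $|T|\,\tau_T(x)\ge\beta'$.

In [BFKV98] $\beta'=\beta/(144n)$, and in [DV04] $\beta'=\beta$. Our reduction works for any $\beta'$ between these values and any $nb\le\beta\le poly(n,b)$.

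**Proof of Theorem 2.** We reduce from evaluating a monotone circuit of fan-in and fan-out at most two, which is P-complete [GHR95]. Attach to the output a path of identity gates, making up 99% of all gates. Let $N$ be the total number of gates, counting inputs.

Describe the circuit by *rules*, each with at most two premises and one conclusion.

- A true input is the conclusion of a rule with no premises.
- An AND gate is the conclusion of one rule, whose premises are its inputs.
- An OR or identity gate is the conclusion of one rule for each input, with that input as premise.

A gate is true exactly when it concludes a rule whose premises are all true. Each gate occurs in at most four rules. Make this exactly four by adding rules with one premise and no conclusion.

We use one coordinate for each rule, so $4N/3\le n\le4N$. Put $K=b-1$. For each gate $g$ and each $j\in\{1,\ldots,K\}$, create 16 points, one for each choice of signs. They have entries $\pm2^K$ where $g$ is a premise, $\pm2^j$ where $g$ is the conclusion, and $0$ elsewhere. There are $16KN$ points in all. Let $F$ consist of the points of the false gates.

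**Claim 1** *Every $x\in F$ has $\tau_F(x)\le1/(4K)$. Every subset $T\not\subseteq F$ contains a point with $\tau_T(x)\ge3/64$.*

For the first statement, note that $M_F$ is diagonal by the symmetry of the signs. If a false gate occurs in a rule, then that rule has a false premise, so its diagonal entry is at least $16K\cdot4^K$. Each of the four nonzero coordinates of $x$ therefore contributes at most $1/(16K)$ to $\tau_F(x)$.

For the second, let $g$ be the first true gate, in topological order, that has a point in $T$. Take a rule that makes $g$ true. Its premises are earlier true gates, so the only points of $T$ that are nonzero in this coordinate belong to $g$. If $2^j$ is the largest absolute value among their entries, the sum of squares in this coordinate is at most $16\cdot\frac43\cdot4^j$. This proves the claim.

If the output is false, then $F$ contains 99% of the points and $|F|\,\tau_F(x)\le4N\le3n$, which is case (a). If the output is true, then $F$ contains at most 1% of the points. Any $T$ with half of the points then has some $x$ with
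$$|T|\,\tau_T(x)\ge8KN\cdot\tfrac3{64}\ge\tfrac{3}{64}nb>nb/22,$$
which is case (b).

For the standard algorithm, take $K=2000n$ and add $\lceil22\beta\rceil$ copies of the origin. These are never deleted, and they outnumber the other points, so $22\beta\le|T|\le46\beta$ throughout. As long as $T\supseteq F$, every $x\in F$ has $|T|\,\tau_T(x)<12\beta/K<\beta'$, so no point of $F$ is ever deleted. By Claim 1, the algorithm cannot stop while a point of a true gate remains. It therefore returns exactly $F$ and the copies of the origin. □

### 3.2 A parallel version

Leverage is essentially the marginal value of $\ln\det M_T$. To apply Lemma 1 we must regularize this function so that it is finite on all subsets. We do this relative to the current set, and repeat if the regularization turns out to have concealed an outlier.

Let
$$\Gamma=\lceil n\ln(mn4^b)\rceil\ \text{ for integer points,}\qquad\Gamma=\lceil n\ln(mn4^b)\rceil+2n^2b\ \text{ in general.}$$
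Note that $\Gamma\ge n$. Set
$$\lambda=\frac{4k\Gamma}{\varepsilon m},\qquad\beta=4\lambda m=\frac{16k\Gamma}{\varepsilon},$$
and let $\kappa$ be a power of two with $k\Gamma/n\le\ln\kappa\le k\Gamma/n+1$.

**The Parallel Outlier Removal Algorithm**

1. Begin with $T_0=S$ and $j=0$.
2. If $T_j$ is $\beta$-outlier-free, return it.
3. Otherwise apply Lemma 1, with $\delta=1$, to the function
$$f_j(U)=\ln\det\big(I+\kappa M_{T_j}^+M_U\big),\qquad U\subseteq T_j.$$
Call the result $T_{j+1}$, increase $j$, and go to Step 2.

To analyze one execution of Step 3, choose coordinates on the span of $T_j$ in which $M_{T_j}=I$. Then $f_j(U)=\ln\det(I+\kappa M_U)$, and
$$f_j(x\mid U)=\ln\big(1+x^T(\kappa^{-1}I+M_U)^{-1}x\big).$$
Hence $f_j$ is monotone submodular.

Let $r_j$ be the dimension of the span of $T_j$. Let $\mu_1,\ldots,\mu_{r_{j+1}}\in(0,1]$ be the nonzero eigenvalues of $M_{T_{j+1}}$ in these coordinates, and put
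$$\Delta_j=\sum_i\ln(1/\mu_i).$$

**Claim 2** *For every $t$, $\Delta_0+\cdots+\Delta_{t-1}\le\Gamma$.*

**Proof.** Choose a basis of the span of $T_t$ from among the points of $T_t$. Extend it using points of $T_{t-1}$, then of $T_{t-2}$, and so on. This gives $x_1,\ldots,x_{r_0}$, whose first $r_j$ members lie in $T_j$ and span it. Write all points in this basis, and let $N_j$ be the resulting $r_j\times r_j$ matrix $\sum_{x\in T_j}xx^T$. Since $T_j$ contains the first $r_j$ basis vectors, $N_j\succeq I$.

Split $N_j$ into blocks, the first of size $r_{j+1}$. The $\mu_i$ are the nonzero eigenvalues of $N_j^{-1}(N_{j+1}\oplus0)$. By Jacobi's identity for the minors of an inverse,
$$\prod_i\mu_i=\det\big((N_j^{-1})_{11}\big)\det N_{j+1}=\frac{\det\big((N_j)_{22}\big)}{\det N_j}\det N_{j+1}\ge\frac{\det N_{j+1}}{\det N_j}.$$
Telescoping and using $\det N_t\ge1$, we get $\sum_j\Delta_j\le\ln\det N_0$.

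Let $X$ have columns $x_1,\ldots,x_{r_0}$ in the original coordinates. Then $M_S=XN_0X^T$, so $\det N_0\cdot\det(X^TX)$ is the product of the nonzero eigenvalues of $M_S$. This product is at most $(mn4^b)^n$.

For integer points, $\det(X^TX)\ge1$. In general, each column of $X$ becomes integral when multiplied by a positive integer less than $2^{nb}$, so $\det(X^TX)\ge2^{-2n^2b}$. In both cases $\ln\det N_0\le\Gamma$. □

**Proof of Theorem 1.** Suppose that every call to Lemma 1 succeeds.

*Few points are deleted.* Since $(1+\kappa)/(1+\kappa\mu)\le1/\mu$ for $0<\mu\le1$,
$$f_j(T_j)-f_j(T_{j+1})=r_j\ln(1+\kappa)-\sum_i\ln(1+\kappa\mu_i)\le(r_j-r_{j+1})\ln(1+\kappa)+\Delta_j.$$
By Claim 2, the sum of these differences over all $j$ is at most
$$n\ln(1+\kappa)+\Gamma\le k\Gamma+2n+\Gamma\le4k\Gamma.$$
By Lemma 1(i), at most $4k\Gamma/\lambda=\varepsilon m$ points are deleted in all.

*Step 3 is executed few times.* Suppose $\Delta_j\le\ln\kappa$, so that every $\mu_i\ge1/\kappa$. Let $T=T_{j+1}$, and use again the coordinates in which $M_{T_j}=I$. Each $x\in T$ lies in the range of $M_T$, so
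$$\tfrac12\tau_T(x)\le x^T(\kappa^{-1}I+M_T)^{-1}x\le-\ln\big(1-x^T(\kappa^{-1}I+M_T)^{-1}x\big)=f_j(x\mid T-x)\le2\lambda.$$
Thus $|T|\,\tau_T(x)\le4\lambda m=\beta$, and the algorithm stops. Every execution of Step 3 other than the last therefore has $\Delta_j>k\Gamma/n$. By Claim 2 there are at most $\lceil n/k\rceil$ executions.

*Implementation.* A query asks for the logarithm of the determinant of a rational matrix whose entries have polynomial length, to inverse polynomial accuracy. This is in NC, as is the test in Step 2. With $p=1/(2n)$, all calls succeed with probability at least $1/2$. If a run deletes too many points or exceeds $\lceil n/k\rceil$ calls, we start again. □

## 4 Learning with Noise

In the model of [BFKV98], examples come from an arbitrary distribution on $b$-bit points. The true label $\ell(x)$ is $+1$ if $w^*\cdot x>0$ and $-1$ otherwise. Each label is flipped independently with probability $\eta<1/2$. We assume that $\eta$, or an upper bound on it, is known.

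**Theorem 3** *In this model one can find, with probability at least $0.99$, a hypothesis of error at most $1/2-\tilde\Omega(1/(n^3b))$. The numbers of examples and processors are polynomial in $n$, $b$ and $1/(1-2\eta)$, and the parallel time is polylogarithmic in these quantities. The $\tilde\Omega$ hides a factor logarithmic in the sample size.*

**Proof.** The domain is finite. After appending a constant coordinate and shifting the threshold slightly, we may therefore assume that $w^*\cdot x$ is never zero.

Draw a sample $S$ of size $m$ and apply Theorem 1 with $k=n$ and $\varepsilon=1/2$, ignoring the labels. Let
$$\mathcal E=\{x\in\mathrm{span}(T):\ x^TM_T^+x\le\beta/|T|\}\supseteq T.$$
For $z\in T$, define $g_z(x)=(|T|/\beta)\,z^TM_T^+x$ on $\mathcal E$, and $g_z(x)=0$ elsewhere. By Cauchy–Schwarz, $|g_z|\le1$. For $x\in\mathcal E$,
$$\mathbf E_{z\in T}[(w^*\cdot z)\,g_z(x)]=(w^*\cdot x)/\beta.$$
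Put $c_z=\mathbf E_{x\in S}[\ell(x)g_z(x)]$. Since $\ell(x)(w^*\cdot x)=|w^*\cdot x|$ and $|T|\ge m/2$,
$$\mathbf E_{z\in T}[(w^*\cdot z)\,c_z]\ge\frac1{2\beta}\,\mathbf E_{x\in T}|w^*\cdot x|.$$
Hence $|c_z|\ge1/(2\beta)$ for some $z$.

Now $g_z(x)$ is the average of $\mathrm{sign}(g_z(x)-\theta)$ over $\theta\in[-1,1]$. So some hypothesis $\pm\,\mathrm{sign}(g_z-\theta)$ has correlation at least $1/(2\beta)$ with $\ell$ on $S$. These hypotheses label $S$ in only $O(m^2)$ ways. We try them all in parallel, and keep the one that is best correlated with the noisy labels.

Each hypothesis is a Boolean combination of three inequalities of degree at most two, so they all lie in a fixed class of VC dimension $O(n^2)$. Put $\alpha=(1-2\eta)/(16\beta)$. Since $\beta=O(n^3b+n^2\log m)$, a polynomial $m$ suffices for all empirical correlations, with both true and noisy labels, to be within $\alpha$ of their expectations with the required probability [VC71]. Noise multiplies expected correlations by $1-2\eta$. The correlation of the chosen hypothesis with $\ell$ is therefore at least
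$$\frac1{2\beta}-\alpha-\frac{2\alpha}{1-2\eta}\ge\frac1{4\beta}.\qquad\square$$

## 5 Proof of Lemma 1

The proof draws on three existing ideas. The loads below are weighted Shapley values [KS87], whose monotonicity in the weights is studied in [MSS92]. The rule for adjusting them, and the invariant in Claim 3, follow the proportional allocation algorithm for matchings [AZM18]. Cutting at a sparse level, and adding a little capacity to absorb what the cut releases, comes from expander trimming [SW19, CMPS25]. That method uses flows in a graph. Here a random order takes the place of the flow.

If $f(S)\ge\lambda m$, then $T=\emptyset$ satisfies the lemma. So after one approximate query we may assume $f(S)\le2\lambda m$. Set
$$J=\lceil\log_2m\rceil,\qquad\gamma=\frac{\delta}{8J+10},\qquad q=1+\gamma.$$
Let $L$ and $h$ be the least integers with
$$(1+\gamma/4)^{L-1}\ge m,\qquad q^h\ge4m^3/\gamma.$$

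Suppose each element $x$ of a set $T\subseteq S$ has an integer *level* $s(x)\ge0$. Give $x$ the arrival time $t_x=q^{s(x)}E_x$, where the $E_x$ are independent exponential variables of mean 1. Elements at higher levels tend to arrive later. The *load* of $x$ in $T$ is
$$\phi(x)=\mathbf E\,f\big(x\mid\{z\in T:t_z<t_x\}\big).$$
By telescoping and by submodularity, respectively,
$$\sum_{x\in T}\phi(x)=f(T)\qquad\text{and}\qquad\phi(x)\ge f(x\mid T-x).\tag{1}$$

The next two lemmas describe the effect of raising levels and of deleting high levels.

**Lemma 2** *Raise the level of every element of $U\subseteq T$ by one, and let $\phi'$ be the new loads. Then*
$$\phi(x)\le\phi'(x)\le q\,\phi(x)\ \text{ for }x\notin U,\qquad\phi(x)/q\le\phi'(x)\le\phi(x)\ \text{ for }x\in U.$$

**Proof.** Use the same variables $E_z$ before and after the change, and let $t_z$ denote the old times. Let $x\notin U$, and define
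$$g(t)=\mathbf E\,f\big(x\mid\{z\ne x:t_z<t\}\big)\ge0,$$
so that $\phi(x)=\mathbf E\,g(t_x)$. The new set of predecessors of $x$ is contained in the old one, and it contains $\{z\ne x:t_z<t_x/q\}$. By submodularity,
$$\mathbf E\,g(t_x)\le\phi'(x)\le\mathbf E\,g(t_x/q).$$
If $t_x$ has density $ye^{-yt}$, then $t_x/q$ has density $qye^{-qyt}\le q\cdot ye^{-yt}$. Hence $\mathbf E\,g(t_x/q)\le q\,\phi(x)$.

Raising all levels by one does not change the order. So raising $T\setminus U$ takes $\phi'$ back to $\phi$, and the case $x\in U$ follows from the case just proved. □

**Lemma 3** *For an integer $\theta$, split $T$ into*
$$T'=\{x:s(x)<\theta\},\qquad W=\{x:\theta\le s(x)<\theta+h\},\qquad A=\{x:s(x)\ge\theta+h\}.$$
*Let $\phi'$ be the loads in $T'$, with the same levels. Then $\phi'\ge\phi$ on $T'$, and*
$$\sum_{x\in T'}\big(\phi'(x)-\phi(x)\big)\le\sum_{x\in W}\phi(x)+\frac{\gamma\lambda}2,\tag{2}$$
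$$f(T)-f(T')\ge\sum_{x\in A}\phi(x)-\frac{\gamma\lambda}2.\tag{3}$$

**Proof.** Deleting elements shrinks every set of predecessors, so $\phi'\ge\phi$.

For $z\in A$ and $x\in T'$,
$$\Pr(t_z<t_x)=\frac{q^{-s(z)}}{q^{-s(z)}+q^{-s(x)}}\le q^{-h}.$$
So, except with probability $m^2q^{-h}$, all of $T'$ arrives before any of $A$. In that event some initial segment of the order contains $T'$ and is contained in $T'\cup W$. By monotonicity, the marginals of the elements of $T'\cup W$ then sum to at least $f(T')$. Taking expectations,
$$\sum_{x\in T'\cup W}\phi(x)\ge(1-m^2q^{-h})f(T')\ge f(T')-\frac{\gamma\lambda}2,$$
where the last step uses $f(T')\le2\lambda m$ and the choice of $h$. Both (2) and (3) now follow from the identity in (1), applied to $T'$ and to $T$ respectively. □

We can now give the algorithm. Put
$$\lambda_j=\lambda q^{4j},\qquad H_j=1+jLh.$$

**The Parallel Peeling Algorithm**

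Begin with $T=S$ and all levels 0. For phases $j=0,1,\ldots,J$, do the following.

1. Repeat $H_{j+1}$ times. Estimate every load to within $\gamma\lambda/2$. Call an element *heavy* if its estimate exceeds $\lambda_j(q^2+q^3)/2$, and *light* otherwise. Raise the level of every heavy element by one.
2. Among the values $\theta=H_j+ih$, $0\le i<L$, choose one for which the sets of Lemma 3 satisfy $|W|\le(\gamma/4)|A|$. Call these sets $W_j$ and $A_j$, and delete both from $T$.
3. If $W_j$ is empty, return $T$.

Levels are carried over from one phase to the next. By Step 2, all levels are less than $H_j$ when phase $j$ begins.

A suitable $\theta$ always exists. Let $a_i$ count the elements of level at least $H_j+ih$. If every choice failed, we would have $a_i>(1+\gamma/4)a_{i+1}$ for all $0\le i<L$. This gives $a_{L-1}\ge1$ and then $a_0>m$, which is impossible.

Assume for now that all estimates have the stated accuracy. A heavy element then has load at least $\lambda_jq^2$, and a light one has load at most $\lambda_jq^3$.

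**Claim 3** *At the end of Step 1 of phase $j$, every element that was raised in this phase has load at least $q\lambda_j$. Every element of level less than $H_{j+1}$ has load at most $\lambda_{j+1}$.*

**Proof.** We use Lemma 2. Just after the last round in which $x$ was heavy, its load was at least $q\lambda_j$. In any later rounds it was light, so its load did not decrease.

An element of level less than $H_{j+1}$ was light in at least one of the $H_{j+1}$ rounds. Just after the last such round, its load was at most $\lambda_jq^4=\lambda_{j+1}$. In any later rounds it was heavy, so its load did not increase. □

The first part of Claim 3 applies to $A_j$, whose levels are at least $H_j$. The second part applies to $W_j$ and to all the elements that survive the phase.

**Property (i).** If $A_j$ is empty, then so is $W_j$, and phase $j$ deletes nothing. Otherwise, by (3) and Claim 3, the phase lowers $f(T)$ by at least
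$$(1+\gamma)\lambda|A_j|-\frac{\gamma\lambda}2\ge\Big(1+\frac\gamma2\Big)\lambda|A_j|\ge\lambda\big(|A_j|+|W_j|\big).$$
Summing over the phases gives (i).

**Termination and property (ii).** Define the *excess* at the start of phase $j$ to be
$$G_j=\sum_{x\in T}\max\{\phi(x)-\lambda_j,\,0\}.$$
Let $Z_j$ be the set of elements raised during phase $j$. During Step 1 the total load stays equal to $f(T)$, and no load outside $Z_j$ decreases. So the total load on $Z_j$ does not increase. It starts at no more than $\lambda_j|Z_j|+G_j$, and by Claim 3 it ends at no less than $(1+\gamma)\lambda_j|Z_j|$. Hence $|Z_j|\le G_j/(\gamma\lambda_j)$. Since $A_j\subseteq Z_j$,
$$|W_j|\le\frac\gamma4|Z_j|\le\frac{G_j}{4\lambda_j}.\tag{4}$$

Just before the deletion, the survivors and the elements of $W_j$ all have load at most $\lambda_{j+1}$. So by (2), the excess over $\lambda_{j+1}$ just after the deletion satisfies
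$$G_{j+1}\le\lambda_{j+1}|W_j|+\frac{\gamma\lambda}2.\tag{5}$$

If $W_j$ is nonempty, then (4) and (5) give
$$|W_{j+1}|\le\frac{|W_j|}4+\frac\gamma8\le\frac{|W_j|}2.$$
As $|W_0|<m\le2^J$, some $W_j$ with $j\le J$ is empty, and the algorithm returns. By (5), every load in the returned set is at most
$$\lambda_{j+1}+\frac{\gamma\lambda}2\le\lambda q^{4J+5}\le\lambda e^{\delta/2}\le(1+\delta)\lambda.$$
Together with (1), this proves (ii).

**Rounds and accuracy.** The number of rounds is at most
$$(J+1)H_{J+1}=O(J^2Lh)=O\big(\delta^{-2}\log^6(m/\delta)\big).$$
In each round we draw fresh independent orders, query all their initial segments at once, and average the marginals. There are three sources of error.

- *Sampling.* Marginals lie in $[0,2\lambda m]$. By Hoeffding's inequality, $O((m/\gamma)^2\log(m/(\gamma p)))$ orders per round keep this error below $\gamma\lambda/4$ for all elements and all rounds, with probability at least $1-p$.
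- *Inexact queries.* Answers accurate to $\gamma\lambda/16$ contribute at most $\gamma\lambda/8$.
- *Inexact arrival times.* Generating the numbers $\ln t_x$ to a suitable inverse polynomial accuracy changes the distribution of the order by at most $\gamma/(16m)$ in total variation. This contributes at most $\gamma\lambda/8$.

The total is at most $\gamma\lambda/2$, as Step 1 requires. Everything else in a round is sorting, counting and arithmetic. This completes the proof of Lemma 1. □

## 6 Discussion and Open Problems

We have shown that the guarantee of the Outlier Removal Lemma can be met in polylogarithmic parallel time, although following the cascade of outliers is P-hard.

The main question left open is the factor $n$ between the ratio we reach in polylogarithmic time and the nearly optimal ratio of [DV04]. It does not come from Lemma 1, which loses only a factor $1+\delta$. It comes from the regularization. The total loss of log-volume is at most $\Gamma$, but we do not know in advance in which directions it will occur, and so we allow for a loss of $\Gamma$ in each of $n$ directions. Is the trade-off between time and $\beta$ in Theorem 1 necessary?

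We also do not know whether Theorem 1 can be made deterministic. Lemma 2 uses the independence of each arrival time from all the others, so limited independence does not obviously suffice.

Finally, Theorem 3 gives only a weak hypothesis, and black-box boosting cannot in general be sped up by parallelism [LS13]. The algorithm of [BFKV98] finds something stronger: a hypothesis that is almost always right on a known region of inverse polynomial probability. Can such a hypothesis be found in RNC?
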